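# GENERIC $C^1$ REGULARITY OF THE STATIONARY SET FOR PARAMETRIC OPTIMAL CONTROL PROBLEMS WITH A MIXED CONTROL-STATE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semilinear elliptic optimal control problem with a pointwise constraint $u+by\ge c$, $b\ge0$, is studied in two and three space dimensions. Its data depend on an arbitrary finite number $k$ of parameters. After a generic linear-quadratic perturbation of the objective, whose quadratic part is nonlocal, all stationary points are strictly complementary and together form a $C^1$ manifold of dimension $k$. Outside a parameter set of Hausdorff dimension at most $k-1$, every local solution then satisfies a second-order sufficient condition. For $k=1$, smooth data, and a bound which differs from the desired control on the boundary, it suffices to perturb the desired state and control. In this case the generic singularities are classified, and $C^1$ cannot be improved to $C^2$ in two dimensions.

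*Mathematics Subject Classification.* 49K20; 49K40; 90C31.

*Key words and phrases.* Optimal control, mixed constraints, generic properties, strict complementarity, adjoint update.

## 1 Introduction

We study the set of all stationary points of the family of problems

$$
\begin{aligned}
&\text{Minimize}\quad \tfrac12\|y-y_d(\theta)\|_{L^2(\Omega)}^2+\tfrac12(Ky,y)+\tfrac{\gamma(\theta)}2\|u-u_d(\theta)\|_{L^2(\Omega)}^2\\
&\text{s.t.}\quad -\Delta y+d(y,\theta)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\\
&\text{and}\quad u+b(\theta)\,y-c(\theta)\ge0\ \text{ in }\Omega,
\end{aligned}\tag{$\mathbf P(\theta)$}
$$

where $\theta\in\mathbb R^k$, $k\geq 1$, and $b\ge0$. This covers a pure control constraint and a Lavrentiev-regularized state constraint. The symmetric integral operator $K$ serves as a perturbation.

Griesse and Wachsmuth [7] proved that a local solution of such a problem is Bouligand differentiable in $\theta$ if it satisfies a second-order sufficient condition. Their theory is local. To follow solutions over a whole parameter range, one also needs to know how often this condition fails, how often the derivative is nonlinear in the direction, and what the solution set looks like where the theory stops. We answer these questions for generic data, that is, for data in a countable intersection of open dense sets. Under the standing assumptions below, we prove the following.

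1. Let $k$ be arbitrary. For a generic linear-quadratic perturbation of the objective, strict complementarity holds at every stationary point for every $\theta$, and the stationary points form a $C^1$ manifold of dimension $k$. Outside a parameter set of dimension at most $k-1$, all local solutions satisfy the second-order condition of [7] (Theorem 4.3 and Corollary 4.4).

2. On a compact part of a nondegenerate, strictly complementary branch, $O(\varepsilon^{-k})$ reference solutions suffice for the adjoint update of [7] to reach the accuracy $\varepsilon^2$ in $L^2(\Omega)$ (Theorem 5.1).

3. Let $k=1$ and $K=0$, let the data be smooth, and let $c\neq u_d$ on $\Gamma$. For generic $(y_d,u_d)$, the stationary points form a $C^1$ curve and fall into four types, three of which occur only at isolated points. Every local solution, for every $\theta$, satisfies the second-order condition. We also determine the leading singular term of the curve at the points where the active set changes its topology (Theorems 6.3 and 6.4).

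We now relate these results to earlier work. Sensitivity results for constrained control problems, such as [6, 7, 12, 13], start from a coercivity hypothesis at a reference solution. For more recent stability results, see [5, 10]. The hypothesis is hard to verify for a given problem [15].

For finite-dimensional programs, the generic validity of second-order conditions goes back to Spingarn and Rockafellar [18]. One-parameter families were analyzed by Kojima and Hirabayashi [11] and classified into five types by Jongen, Jonker and Twilt [8]. Extensions concern semi-infinite programs [9] and control problems treated as time-dependent families of such programs [21]. In finite dimensions the stationary set is only piecewise smooth. For example, the kink of the solution $u=\max\{0,\theta\}$ of $\min_{u\ge0}(u-\theta)^2$ survives every small smooth perturbation. Our first result says that for $(\mathbf P(\theta))$ all such kinks disappear, however many parameters there are. We know of no earlier result of this kind for control problems with pointwise constraints.

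For smooth elliptic equations, genericity is obtained from the Sard–Smale theorem [16, 17]. With $k$ parameters, that theorem requires $k+1$ derivatives, whereas our optimality system is only Lipschitz. We use instead that the linearization error of $\max\{0,\cdot\}$ has a sign. As a consequence, the linearization error of the solution map is dominated by that of a single convex function (Theorem 3.4). This is a form of delta-convexity in the sense of [20]. A covering argument from convex geometry, due to Ewald, Larman and Rogers [3] and developed for differences of convex functions in [4, 14], then replaces Sard's theorem.

Section 2 introduces the optimality system, and Section 3 treats its linearizations. The main theorem is proved in Section 4. Section 5 is devoted to the adjoint update and Section 6 to one-parameter families. The covering lemma is proved in the appendix.

We write $t^+=\max\{0,t\}$, $\|\cdot\|_s$ for the norm of $L^s(\Omega)$, $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$ or $L^2(\Omega)^2$, and $|\cdot|$ for Lebesgue measure. A map $f$ is *strictly differentiable* at $z_0$ if $f(z)-f(z')=Df(z_0)(z-z')+o(\|z-z'\|)$ as $z,z'\to z_0$. The implicit function theorem holds under this hypothesis [2], and a map which is strictly differentiable at every point is $C^1$.

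**Standing Assumptions.**

- **(A1)** $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded domain whose boundary $\Gamma$ is of class $C^{1,1}$.
- **(A2)** The maps $\bar y_d,\bar u_d,b,c:\mathbb R^k\to L^\infty(\Omega)$ and $\gamma:\mathbb R^k\to(0,\infty)$ are $C^2$, and $b\ge0$.
- **(A3)** The function $d=d(x,y,\theta)$ is measurable in $x$ and $C^3$ in $(y,\theta)$, with $d_y\ge0$. Its $(y,\theta)$-derivatives of orders $0$ to $3$ are bounded on bounded sets, uniformly in $x$.

A perturbation is a tuple $a=(K,a_0,\dots,a_k,a_*)$. Here $K$ has a symmetric kernel in $C^\infty(\bar\Omega\times\bar\Omega)$, the other entries belong to $C^\infty(\bar\Omega)$, and $a_*=0$ on $\Gamma$. It determines the data

$$y_d(\theta)=\bar y_d(\theta)+a_0+\sum_{j=1}^k\theta_ja_j,\qquad u_d(\theta)=\bar u_d(\theta)+a_* .$$

The perturbations form a Fréchet space $\mathcal A$. We denote by $\mathcal A_0$ the closed subspace in which only $a_0$ and $a_*$ may be nonzero. Generic sets are dense in both spaces by Baire's theorem.

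**Preliminary results.** For $1<s<\infty$ put

$$Y_s=W^{2,s}(\Omega)\cap W^{1,s}_0(\Omega),\qquad W_s=Y_s\times Y_s,\qquad Z_s=L^s(\Omega)\times L^s(\Omega),$$

and abbreviate $W=W_4$, $Z=Z_4$. For $0\le g\in L^\infty(\Omega)$, the operator $-\Delta+g:Y_s\to L^s(\Omega)$ is an isomorphism. The embeddings $Y_4\subset C^1(\bar\Omega)$ and $Y_s\subset C(\bar\Omega)$, $s>3/2$, are compact. The control-to-state map of a monotone semilinear equation satisfying (A3) is $C^2$ from $L^2(\Omega)$ to $Y_2$, see [19].

## 2 Optimality Conditions and Adjoint Formulation

For $w=(y,p)\in W$ we use the adjoint quantity of [7],

$$\phi=\gamma\,(c-b\,y-u_d)-p,$$

where all data are evaluated at $\theta$. Define $F:W\times\mathbb R^k\to Z$ by

$$F(w,\theta)=\begin{pmatrix}-\Delta p+d_y(y,\theta)\,p+y+Ky-y_d-b\,\phi^+\\ -\Delta y+d(y,\theta)-u_d-\gamma^{-1}(p+\phi^+)\end{pmatrix}.$$

Local solutions are understood with respect to the $L^2(\Omega)$ norm of the control.

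**Proposition 2.1.** *For every local solution $(y,u)$ of $(\mathbf P(\theta))$ there is a unique $p$ such that $F((y,p),\theta)=0$ and*

$$u=u_d+\gamma^{-1}(p+\mu),\qquad \mu=\phi^+.\tag{2.1}$$

*Proof.* Take $v=u+by-c\ge0$ as the new control. The state equation becomes $-\Delta y+d(y,\theta)+by=v+c$, which is again monotone. The gradient of the reduced objective is $\mu=\gamma(u-u_d)-p$, where

$$(-\Delta+d_y+b)\,p=y_d-y-Ky+\gamma b\,(u-u_d).\tag{2.2}$$

The necessary condition $0\le\mu\perp v\ge0$ is equivalent to $\mu=(\mu-\gamma v)^+$, and $\mu-\gamma v=\phi$. Hence $u$ and $\mu$ are bounded, $w\in W$, and $F(w,\theta)=0$. Conversely, $F=0$ and (2.1) imply (2.2), which determines $p$. □

The *stationary set* is $\mathcal S(a)=\{(w,\theta):F(w,\theta)=0\}$. We denote by $\mathcal S_R(a)$ its part where $\|w\|_\infty+|\theta|\le R$.

For measurable $\chi:\Omega\to[0,1]$, let $F^\chi$ be the map obtained from $F$ on replacing $\phi^+$ by $\chi\phi$. Its derivative is Lipschitz on bounded sets, uniformly in $\chi$. We have

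$$F=F^\chi-(\phi^+-\chi\phi)\,\mathbf e,\qquad \mathbf e=(b,\gamma^{-1}),\qquad \phi^+-\chi\phi\ge0.\tag{2.3}$$

The partial derivative $L_\chi=D_wF^\chi(w,\theta)$ is

$$L_\chi(z,q)=\begin{pmatrix}B_\chi q+H_\chi z\\ B_\chi z-\gamma^{-1}(1-\chi)\,q\end{pmatrix},\qquad
\begin{aligned}B_\chi&=-\Delta+d_y+\chi b,\\ H_\chi&=1+d_{yy}\,p+\gamma\chi b^2+K.\end{aligned}\tag{2.4}$$

It is symmetric and Fredholm of index zero from $W_s$ to $Z_s$. Its kernel does not depend on $s$, and its range is the annihilator of its kernel.

**Definition 2.2.** *A function $\chi:\Omega\to[0,1]$ is* admissible *at $(w,\theta)$ if $\chi\phi=\phi^+$. The point $(w,\theta)$ is*

- strictly complementary *if $|\{\phi=0\}|=0$,*
- nondegenerate *if $L_\chi$ is injective for all admissible $\chi$,*
- regular *if $DF^\chi(w,\theta):W\times\mathbb R^k\to Z$ is surjective for all admissible $\chi$.*

Thus a point fails to be regular exactly if, for some admissible $\chi$,

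$$\text{there is } v\in\ker L_\chi\setminus\{0\}\ \text{ with }\ (\partial_{\theta_j}F^\chi,v)=0,\quad j=1,\dots,k.\tag{2.5}$$

At a strictly complementary point only $\chi=1_{\{\phi>0\}}$ is admissible, and we write $L=L_\chi$.

**Lemma 2.3.** *At a strictly complementary point $(w_0,\theta_0)$, the map $F$ is strictly differentiable with $DF=DF^{\chi_0}$, where $\chi_0=1_{\{\phi_0>0\}}$. The maps $u$ and $\mu$ in (2.1) are strictly differentiable there with values in $L^s(\Omega)$, $s<\infty$.*

*Proof.* If $\phi$ and $\phi'$ are within $\varepsilon$ of $\phi_0$ in $L^\infty(\Omega)$, then

$$\phi^+-\phi'^+=\chi\,(\phi-\phi')\quad\text{with}\quad 0\le\chi\le1,\quad \chi=\chi_0\ \text{ on }\{|\phi_0|>\varepsilon\}.\tag{2.6}$$

Moreover, $\|\chi-\chi_0\|_s^s\le|\{|\phi_0|\le\varepsilon\}|\to0$ as $\varepsilon\to0$. □

**Lemma 2.4.** *Let $a^j\to a$ and $(w_j,\theta_j)\in\mathcal S_R(a^j)$. Then a subsequence converges in $W\times\mathbb R^k$ to a point of $\mathcal S_R(a)$. Each of the properties "degenerate", "not regular" and "$|\{\phi=0\}|\ge\delta$" passes to the limit.*

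*Proof.* The equations bound $w_j$ in $W$. A subsequence therefore converges uniformly, and then in $W$ by the equations.

Admissible functions $\chi_j$ have a weak-$*$ accumulation point $\chi$, which is admissible at the limit. Elements $v_j\in\ker L_{\chi_j}$ with $\|v_j\|_\infty=1$ are bounded in $W$, so a subsequence converges uniformly to some $v\ne0$. Since $F^\chi$ is affine in $\chi$, we can pass to the limit in $L_{\chi_j}v_j=0$ and in (2.5).

Finally, for each $\varepsilon>0$ we have $\{\phi_j=0\}\subset\{|\phi|\le\varepsilon\}$ for large $j$. □

## 3 Properties of the Linearized Systems

We first show that a term of finite rank removes all degeneracy on a bounded set.

**Lemma 3.1.** *Given $a$ and $R$, there are $\Lambda>0$ and a finite-dimensional space $\{0\}\ne E\subset C_c^\infty(\Omega)$, with $L^2$-orthogonal projection $P$, such that*

$$(z,q)\mapsto L_\chi(z,q)+(\Lambda Pz,0)$$

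*is injective whenever $\|w\|_\infty+|\theta|\le R$ and $0\le\chi\le1$.*

*Proof.* On this set we have $\gamma\ge\gamma_0>0$ and $(H_\chi z,z)\ge-C_0\|z\|_2^2$ for some $C_0>0$. Put $\Lambda=4C_0$. By compactness of $H^1_0(\Omega)\subset L^2(\Omega)$, we can choose $E$ such that

$$\|z-Pz\|_2^2\le\tfrac14(\gamma_0/C_0)^{1/2}\|\nabla z\|_2^2\qquad\text{for all } z\in H_0^1(\Omega).$$

Let $(z,q)$ be in the kernel. Test the first equation with $z$, and use the second equation and $(1-\chi)^2\le1-\chi$. This gives

$$\gamma_0\|B_\chi z\|_2^2+\Lambda\|Pz\|_2^2\le C_0\|z\|_2^2 .$$

Hence $\|Pz\|_2^2\le\frac14\|z\|_2^2$ and $\|\nabla z\|_2^2\le(B_\chi z,z)\le(C_0/\gamma_0)^{1/2}\|z\|_2^2$. It follows that $\|z\|_2^2\le\frac12\|z\|_2^2$. So $z=0$, and $B_\chi q=0$ yields $q=0$. □

The next result is a variant of the strong regularity statement in [7]. It does not require the point to be a minimizer.

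**Proposition 3.2.** *Let $(w_0,\theta_0)$ be nondegenerate and $\delta_0=F(w_0,\theta_0)$. For $(\delta,\theta)$ near $(\delta_0,\theta_0)$, the equation $F(w,\theta)=\delta$ has a unique solution near $w_0$, and this solution is Lipschitz in $(\delta,\theta)$. At all points near $(w_0,\theta_0)$, the operators $L_\chi^{-1}:Z_s\to W_s$, $s\in\{2,4\}$, are bounded uniformly over the admissible $\chi$. The solution map is strictly differentiable wherever the solution is strictly complementary.*

*Proof.* There are $\varepsilon,C>0$ such that

$$\|v\|_{W_s}\le C\,\|L_\chi(w_0,\theta_0)\,v\|_{Z_s}\tag{3.1}$$

for all $\chi:\Omega\to[0,1]$ which equal $1_{\{\phi_0>0\}}$ on $\{|\phi_0|>\varepsilon\}$. Otherwise we find $\varepsilon_j\to0$, corresponding $\chi_j$, and unit vectors $v_j\in W_s$ with $L_{\chi_j}v_j\to0$. Along a subsequence, $\chi_j$ converges weakly-$*$ to an admissible $\chi$, and $v_j$ converges uniformly to an element of $\ker L_\chi=\{0\}$. Then $\Delta v_j\to0$ in $Z_s$, a contradiction.

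Estimate (3.1) persists at nearby points, which proves the claim on $L_\chi^{-1}$. With $\chi$ from (2.6) we have $F(w,\theta)-F(w',\theta)=F^\chi(w,\theta)-F^\chi(w',\theta)$. Therefore

$$\|w-w'\|_W\le2C\,\|F(w,\theta)-F(w',\theta)\|_Z\tag{3.2}$$

on a closed ball of some radius $r$ around $w_0$, for $\theta$ near $\theta_0$.

The map $F(\cdot,\theta)$ is a compact perturbation of a linear isomorphism. By Schauder's theorem on invariance of domain [1], it maps the open ball onto an open set. By (3.2), the image of the closed ball is closed, and the image of the sphere has distance at least $r/(2C)$ from $F(w_0,\theta)$. So the image contains the open ball of radius $r/(2C)$ around $F(w_0,\theta)$. The remaining assertions follow from (3.2) and Lemma 2.3. □

The second-order sufficient condition (A10) of [7] reads as follows in our setting.

**(SSC)** There are $\tau,\alpha>0$ such that
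$$Q(z,h):=\big((1+d_{yy}\,p+K)z,z\big)+\gamma\|h\|_2^2\ge\alpha\|h\|_2^2$$
for all $(z,h)\in Y_2\times L^2(\Omega)$ with $-\Delta z+d_yz=h$ in $\Omega$ and $h+bz=0$ on $\{\mu>\tau\}$.

**Lemma 3.3.** *A local solution which is strictly complementary and nondegenerate satisfies* (SSC).

*Proof.* Let $\chi=1_{\{\phi>0\}}$, and let $T$ be the subspace described in (SSC) with $\tau=0$. The form $Q$ is the second derivative of the reduced objective of Proposition 2.1 in the direction $h+bz$. Bounded directions supported in $\{\phi<-\varepsilon\}$ are feasible with either sign. By density, $Q\ge0$ on $T$.

On $T$ we have $B_\chi z=(1-\chi)h$ and $Q=(H_\chi z,z)+\gamma\|(1-\chi)h\|_2^2$, and $h$ is arbitrary on $\{\chi=0\}$. Suppose that $Q(z,h)=0$, so that $(z,h)$ minimizes $Q$ on $T$. With $q=-B_\chi^{-1}H_\chi z$, the first-order condition is $\gamma(1-\chi)h=(1-\chi)q$. Thus $L(z,q)=0$, and hence $(z,h)=0$.

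If (SSC) fails, there are $(z_j,h_j)$ belonging to $\tau=1/j$ with $\|h_j\|_2=1$ and $Q(z_j,h_j)\le1/j$. Every weak accumulation point lies in $T$ and satisfies $Q\le0$, so it is zero. Then $z_j\to0$ uniformly and $Q(z_j,h_j)\to\gamma>0$, a contradiction. □

We come to the key estimate. In the situation of Proposition 3.2, restrict $\delta$ to a finite-dimensional affine space through $\delta_0$. Write $\zeta=(\delta,\theta)$, and denote the solution by $w[\zeta]$ and its adjoint quantity by $\phi[\zeta]$.

Given a ball $U$ around $\zeta_0=(\delta_0,\theta_0)$, let $\Pi$ be the set of pairs $\pi=(\zeta_\pi,\chi)$ such that $\zeta_\pi=(\delta_\pi,\theta_\pi)\in U$ and $\chi$ is admissible at $(w[\zeta_\pi],\theta_\pi)$. Each $\pi$ defines the affine approximation

$$w_\pi(\zeta)=w[\zeta_\pi]+L_\chi^{-1}\big(\delta-\delta_\pi-D_\theta F^\chi\,(\theta-\theta_\pi)\big),$$

with the derivatives taken at $(w[\zeta_\pi],\theta_\pi)$. Inserting $(w_\pi(\zeta),\theta)$ into the linearization of $(w,\theta)\mapsto\phi$ at the same point gives an affine approximation $\phi_\pi(\zeta)$.

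**Theorem 3.4.** *Let $(w_0,\theta_0)$ be nondegenerate and strictly complementary, and let $U$ be sufficiently small. Then there are a Lipschitz function $V:U\to\mathbb R$ and affine functions $V_\pi$, with uniformly bounded gradients and $V_\pi(\zeta_\pi)=V(\zeta_\pi)$, such that*

$$\|w[\zeta]-w_\pi(\zeta)\|_2+\|\phi[\zeta]-\phi_\pi(\zeta)\|_2+|\zeta-\zeta_\pi|^2\le V(\zeta)-V_\pi(\zeta)\tag{3.3}$$

*for all $\zeta\in U$ and $\pi\in\Pi$. In particular, $V$ is convex.*

*Proof.* Put $h=|\zeta-\zeta_\pi|$ and $\nu=\phi[\zeta]^+-\chi\,\phi[\zeta]\ge0$. By (2.3),

$$F^\chi(w[\zeta],\theta)=\delta+\nu\,\mathbf e,\qquad F^\chi(w[\zeta_\pi],\theta_\pi)=\delta_\pi .$$

Since $w[\cdot]$ is Lipschitz, Taylor's formula gives

$$L_\chi\big(w[\zeta]-w_\pi(\zeta)\big)=\nu\,\mathbf e+O(h^2)\quad\text{in }Z.$$

The operator $L_\chi^{-1}$ is symmetric and uniformly bounded from $L^2$ to $L^\infty$. By duality it is uniformly bounded from $L^1$ to $L^2$. Consequently

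$$\|w[\zeta]-w_\pi(\zeta)\|_2+\|\phi[\zeta]-\phi_\pi(\zeta)\|_2\le C_1\big(\|\nu\|_1+h^2\big).\tag{3.4}$$

With $\chi_0=1_{\{\phi_0>0\}}$, define

$$V^0(\zeta)=\int_\Omega\big(\phi[\zeta]^+-\chi_0\,\phi[\zeta]\big)\,dx,\qquad V^0_\pi(\zeta)=\int_\Omega(\chi-\chi_0)\,\phi_\pi(\zeta)\,dx.$$

These functions agree at $\zeta_\pi$, because $\chi$ is admissible there. Since $\nu\ge0$,

$$V^0(\zeta)-V^0_\pi(\zeta)=\|\nu\|_1+\big(\chi-\chi_0,\ \phi[\zeta]-\phi_\pi(\zeta)\big).$$

By strict complementarity at $\zeta_0$, we have $C_1\|\chi-\chi_0\|_2\le\frac12$ for all $\pi\in\Pi$ once $U$ is small. Then (3.4) implies

$$V^0(\zeta)-V^0_\pi(\zeta)+h^2\ge\tfrac12\big(\|\nu\|_1+h^2\big).$$

Hence (3.3) holds with

$$V=2(C_1+1)\big(V^0+|\zeta-\zeta_0|^2\big),\qquad V_\pi=2(C_1+1)\big(V_\pi^0+|\zeta-\zeta_0|^2-|\zeta-\zeta_\pi|^2\big).\qquad\square$$

## 4 Generic Properties of the Nonlinear Optimality System

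Fix $a$ and $R$, choose $E$ and $\Lambda$ by Lemma 3.1, and let $n=\dim E$. The map $\tilde F=F+(\Lambda Py,0)$ is the optimality map belonging to $K+\Lambda P$. Every $(w_0,\theta_0)\in\mathcal S_R(a)$ is nondegenerate for $\tilde F$. So Proposition 3.2 provides a solution $w[\zeta]$ of

$$\tilde F(w,\theta)=(\xi,0),\qquad \zeta=(\xi,\theta)\in U\subset E\times\mathbb R^k,\tag{4.1}$$

on a small closed ball $U$ around $(\Lambda Py_0,\theta_0)$. We call this a *chart*, and we put $M(\zeta)=Py[\zeta]$. The stationary points in the chart are the zeros of

$$G(\zeta)=\xi-\Lambda M(\zeta).\tag{4.2}$$

By Lemma 2.4, the interiors of finitely many charts cover $\mathcal S_R(a)$. For $a'$ near $a$, the set $\mathcal S_R(a')$ lies in the corresponding neighborhoods of uniqueness.

**Proposition 4.1.** *For generic $a\in\mathcal A$, and also for generic $a\in\mathcal A_0$, every point of $\mathcal S(a)$ is strictly complementary.*

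*Proof.* Fix $R,\delta>0$. The set of those $a$ for which some point of $\mathcal S_R(a)$ has $|\{\phi=0\}|\ge\delta$ is closed by Lemma 2.4. It suffices to show that it has no interior. Fix $a$ and a finite cover by charts, and put $l=n+k+1$.

*Step 1: The perturbation.* For small $r$, cover $\Omega$ up to a set of measure $\delta/2$ by balls $B_1,\dots,B_m$ of radius $r$ whose doubles lie in $\Omega$. Let $\delta'=\delta/(4m)$, and let $X\subset\Omega$ have measure at least $\delta$. The balls with $|X\cap B_i|\ge\delta'$ cover a set of measure at least $\delta/4$. If $r$ is so small that $l$ balls of radius $5r$ have total measure less than $\delta/4$, then $l$ of these balls have pairwise disjoint doubles.

Choose smooth $\psi_i$ with $0\le\psi_i\le1$, equal to $1$ on $B_i$ and compactly supported in its double. Replace $y_d$ by $y_d-\sum_it_i\Delta\psi_i$, with $t$ in a small closed cube of $\mathbb R^m$. The new points of $\mathcal S_R$ are among the solutions $w[\zeta,t]$ of

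$$\tilde F(w,\theta)=\Big(\xi-\sum_it_i\Delta\psi_i,\ 0\Big).$$

Fix a chart and a set $I$ of $l$ indices with disjoint doubled balls. Call $(\zeta,t)$ *bad* if the sets $X_i=B_i\cap\{\phi[\zeta,t]=0\}$ have measure at least $\delta'$ for all $i\in I$. The bad pairs form a compact set. We have to show that its projection to $\mathbb R^m$ is null. By Fubini's theorem we may fix the $t_i$ with $i\notin I$.

*Step 2: Comparison of two bad pairs.* Let $(\zeta,t)$ and $(\zeta',t')$ be bad, and let $\psi=\sum_{i\in I}(t_i-t_i')\psi_i$. Adding $(0,\psi)$ to $w$ changes $\tilde F$ by $(-\Delta\psi,0)$ plus a term bounded pointwise by $C|\psi|$. Proposition 3.2, applied to $w[\zeta,t]$ and $w[\zeta',t']+(0,\psi)$, yields

$$\|\phi[\zeta,t]-\phi[\zeta',t']+\psi\|_\infty\le C\big(|\zeta-\zeta'|+\|\psi\|_4\big)\le C|\zeta-\zeta'|+\tfrac12\max_i|t_i-t_i'|.$$

The constant $C$ does not depend on $r$, so the last inequality holds for small $r$. If the products $\prod_{i\in I}X_i$ and $\prod_{i\in I}X_i'$ meet in a set of positive measure, we evaluate on each $X_i\cap X_i'$ and obtain

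$$\max_i|t_i-t_i'|\le2C|\zeta-\zeta'|.\tag{4.3}$$

*Step 3: Counting.* Divide $U$ into $O(\varepsilon^{-n-k})$ sets of diameter at most $\varepsilon$. Among the bad pairs over one of these sets, choose a maximal family whose products are pairwise disjoint up to null sets. It has at most $(|\Omega|/\delta')^l$ members. By (4.3), the corresponding bad values $(t_i)_{i\in I}$ lie in a bounded number of cubes of side $4C\varepsilon$. So all bad values lie in a set of measure $O(\varepsilon^{l-n-k})=O(\varepsilon)$, and we let $\varepsilon\to0$. □

The next result takes the place of the Sard–Smale theorem. For a symmetric linear map $A:E\to E$, a linear map $B:\mathbb R^k\to E$ and $\beta\in E$, put $\alpha=(A,B,\beta)$. Let $a_\alpha$ arise from $a$ on replacing $K$ by $K+AP$ and $y_d$ by $y_d+B\theta+\beta$.

**Proposition 4.2.** *Suppose that all points of $\mathcal S_R(a)$ are strictly complementary. Then, for almost every small $\alpha$, all points of $\mathcal S_R(a_\alpha)$ are regular, and the degenerate ones form a set of finite $(k-1)$-dimensional Hausdorff measure.*

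*Proof.* We choose the charts so small that Theorem 3.4 applies to (4.1), and we work in one of them.

*Step 1: Equations for the exceptional points.* Let $M_\pi$ be the image under $P$ of the first component of $w_\pi$. Define

$$\mathcal N=\big\{\big(\zeta_\pi,\ \eta,\ \nabla_\xi(\eta,M_\pi),\ \nabla_\theta(\eta,M_\pi)\big):\ \pi\in\Pi,\ \eta\in E,\ \|\eta\|_2=1\big\},$$

and write its elements as $(\zeta,\eta,\lambda,\sigma)$. This set does not depend on $\alpha$.

A stationary point for $a_\alpha$ equals $(w[\zeta],\theta)$, where

$$\xi=(\Lambda-A)M(\zeta)+B\theta+\beta.\tag{4.4}$$

Suppose that it is degenerate, with an admissible $\chi$ and a kernel element $v=(z,q)\ne0$. Let $\tilde L_\chi=D_w\tilde F^\chi$. Then $\tilde L_\chi v=(\eta,0)$ with $\eta=(\Lambda-A)Pz$. Since $\tilde L_\chi$ is injective, we can normalize $\|\eta\|_2=1$. For $\pi=(\zeta,\chi)$, the symmetry of $\tilde L_\chi$ gives

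$$\lambda=\nabla_\xi(\eta,M_\pi)=Pz,\qquad \sigma_j=\partial_{\theta_j}(\eta,M_\pi)=-(\partial_{\theta_j}F^\chi,v),$$

where $F^\chi$ refers to $a$. Hence $(\zeta,\eta,\lambda,\sigma)\in\mathcal N$ satisfies (4.4) and

$$(\Lambda-A)\lambda=\eta.\tag{4.5}$$

If the point is not regular, we choose $v$ according to (2.5) for $a_\alpha$ and obtain in addition

$$B^\top\lambda+\sigma=0.\tag{4.6}$$

*Step 2: The size of $\mathcal N$.* For a fixed unit vector $\eta$, (3.3) gives $|(\eta,M)-(\eta,M_\pi)|\le V-V_\pi$. By Lemma A.1(b), the corresponding slice of $\mathcal N$ is covered by $C\varepsilon^{-n-k}$ balls of radius $\varepsilon$, with $C$ independent of $\eta$. The gradients of the $M_\pi$ are uniformly bounded, and the unit sphere of $E$ has an $\varepsilon$-net with $O(\varepsilon^{1-n})$ elements. Therefore $\mathcal N$ is covered by

$$O\big(\varepsilon^{-(2n+k-1)}\big)$$

balls of radius $\varepsilon$ with centers in $\mathcal N$.

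*Step 3: Integration over $\alpha$.* Let $\alpha$ range over a small ball on which $\|A\|\le\Lambda/2$. If one of the covering balls contains a solution of some of the equations (4.4)–(4.6), then its center satisfies these equations up to an error $C\varepsilon$. For small $\varepsilon$, the approximate equation (4.5) forces $\|\lambda\|_2\ge1/(2\Lambda)$. For such $\lambda$, the maps $A\mapsto A\lambda\in E$ and $B\mapsto B^\top\lambda\in\mathbb R^k$ are surjective, with uniformly bounded right inverses.

We integrate first over $\beta$, then over $B$ and $A$. A given center satisfies (4.4) and (4.5) approximately for a set of $\alpha$ of measure $O(\varepsilon^{2n})$. It satisfies all three equations approximately for a set of measure $O(\varepsilon^{2n+k})$.

Summing over the centers, we see that the $\alpha$ which admit a nonregular stationary point lie in a set of measure $O(\varepsilon)$. Hence they form a null set.

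Let $N_\varepsilon(\alpha)$ be the number of centers which satisfy (4.4) and (4.5) approximately. Then $\int\varepsilon^{k-1}N_\varepsilon(\alpha)\,d\alpha\le C$. By Fatou's lemma along $\varepsilon=2^{-j}$, we have $\liminf\varepsilon^{k-1}N_\varepsilon(\alpha)<\infty$ for almost every $\alpha$. For these $\alpha$, the values of $\zeta$ belonging to degenerate stationary points have finite $(k-1)$-dimensional measure. The same holds for their image under the Lipschitz map $\zeta\mapsto(w[\zeta],\theta)$. □

**Theorem 4.3.** *Assume* (A1)–(A3), *and let $k\ge1$. For generic $a\in\mathcal A$ the following holds.*

*(i) Every stationary point is strictly complementary and regular.*

*(ii) $\mathcal S(a)$ is a $k$-dimensional $C^1$ submanifold of $W\times\mathbb R^k$ with tangent spaces $\ker DF$. On it, $\phi$ is $C^1$ with values in $L^\infty(\Omega)$, and $u$ and $\mu$ are $C^1$ with values in $L^s(\Omega)$ for all $s<\infty$.*

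*(iii) The degenerate stationary points form a closed set of Hausdorff dimension at most $k-1$.*

*Proof.* For $R\in\mathbb N$, let $\mathcal O_R$ be the set of those $a$ for which all points of $\mathcal S_R(a)$ are regular, and the degenerate ones can be covered by open sets $O_i$ with

$$\sum_i(\operatorname{diam}O_i)^{k-1+1/R}<1/R .$$

This set is open by Lemma 2.4. It is dense by Propositions 4.1 and 4.2. Intersecting all $\mathcal O_R$ with the generic set of Proposition 4.1 gives (i) and the dimension bound in (iii). Closedness follows from Lemma 2.4.

By (i) and Lemma 2.3, $F$ is strictly differentiable at each of its zeros, and $DF$ is surjective there with a kernel of dimension $k$. The implicit function theorem represents $\mathcal S(a)$ near a given zero as a Lipschitz graph over this kernel. At neighboring zeros, $DF$ is close in norm to its value at the given one. So the theorem applies there with the same splitting, and the graph map is strictly differentiable at every point. Hence it is $C^1$. The assertions on $\phi$, $u$ and $\mu$ follow from Lemma 2.3. □

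**Corollary 4.4.** *For generic $a\in\mathcal A$ there is a set $\Theta_*\subset\mathbb R^k$ of Hausdorff dimension at most $k-1$ with the following property. For $\theta\notin\Theta_*$, problem $(\mathbf P(\theta))$ has finitely many stationary points in each bounded set, each of them lies on a locally unique $C^1$ branch, and every local solution satisfies* (SSC).

*Proof.* Let $\Theta_*$ be the projection of the set in Theorem 4.3(iii). Apply Lemma 2.4, Proposition 3.2 and Lemma 3.3. □

## 5 Complexity of the Adjoint Update Strategy

Consider a branch $\theta\mapsto w[\theta]$ of nondegenerate, strictly complementary stationary points, defined and continuous on an open set. The adjoint update of [7] at a reference parameter $\theta_i$ is

$$\mathcal C_i(\theta)=u_d(\theta)+\gamma(\theta)^{-1}\Big(p[\theta_i]+p'[\theta_i](\theta-\theta_i)+\big(\phi[\theta_i]+\phi'[\theta_i](\theta-\theta_i)\big)^+\Big).$$

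The derivatives are linear here. They can be stored after $k$ linear solves, and evaluating $\mathcal C_i$ then requires no further solve. In [7] the error was shown to be $o(|\theta-\theta_i|)$. The next theorem shows that, with suitably placed reference parameters, one needs no more of them, in order of magnitude, than a uniform grid provides for a $C^2$ map.

**Theorem 5.1.** *Let $\Theta_0$ be a compact subset of the domain of such a branch. For every $\varepsilon\in(0,1)$ there are at most $C\varepsilon^{-k}$ reference parameters $\theta_i$ such that*

$$\min_i\|\mathcal C_i(\theta)-u[\theta]\|_2\le\varepsilon^2\qquad\text{for all }\theta\in\Theta_0.$$

*The constant $C$ does not depend on $\varepsilon$.*

*Proof.* Cover $\Theta_0$ by finitely many balls on which Theorem 3.4 holds with $\delta=0$ and $\zeta=\theta$. On each ball, Lemma A.1(a) yields $O(\varepsilon^{-k})$ indices $\pi_i$ with $\min_i(V-V_{\pi_i})\le2\varepsilon^2$. Put $\theta_i=\theta_{\pi_i}$. By (2.1), (3.3) and the Lipschitz continuity of $t\mapsto t^+$,

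$$\|\mathcal C_i(\theta)-u[\theta]\|_2\le\gamma(\theta)^{-1}\big(V(\theta)-V_{\pi_i}(\theta)\big).$$

It remains to rescale $\varepsilon$ by a constant factor. □

## 6 Singularities of One-Parameter Families

In this section $k=1$ and $a\in\mathcal A_0$. Thus $K=0$, and only $y_d$ and $u_d$ are perturbed, by functions independent of $\theta$. We add the following assumption.

- **(A4)** $\Gamma$ and all data are $C^\infty$ in all variables, up to the boundary, and $c(\theta)-\bar u_d(\theta)$ has no zero on $\Gamma$ for any $\theta$.

Then $\phi\ne0$ on $\Gamma$. The lower-order terms in $F$ are Lipschitz functions of $x$. Hence $w$ and $\phi$ are bounded in $W^{3,s}(\Omega)$ for all $s<\infty$, on $\mathcal S_R(a)$ and in every chart, locally uniformly in $a$. In particular, the convergence in Lemma 2.4 holds in $C^2(\bar\Omega)$.

A *critical zero* is a point $x\in\Omega$ with $\phi(x)=0$ and $\nabla\phi(x)=0$. If there are only finitely many, then strict complementarity holds.

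When $a$ is perturbed in finitely many directions, we treat the coefficients $t\in\mathbb R^m$ as additional parameters. The chart maps then become $w[\zeta,t]$, $\phi[\zeta,t]$ and $G(\zeta,t)$. At a strictly complementary stationary point, the relation $\delta\xi=\Lambda P\,\delta y$ identifies $\ker DF$ with $\ker D_\zeta G$ and $\ker L$ with $\ker G_\xi$. So the point is regular if and only if $D_\zeta G$ is surjective, and nondegenerate if and only if $\det G_\xi\ne0$.

**Lemma 6.1.** *Near a stationary point without critical zeros, $G$ and the moments $(y,\psi)$ and $(u,\psi)$, $\psi\in C^\infty(\bar\Omega)$, are $C^\infty$ functions of $(\zeta,t)$. Their derivatives depend continuously on $a$.*

*Proof.* We fix the free boundary $\Sigma=\{\phi_0=0\}$ by a change of variables. Choose $\kappa\in C_c^\infty(\Omega)$ with $0\le\kappa\le1$ and $\kappa=1$ near $\Sigma$, and $X\in C_c^\infty(\Omega;\mathbb R^N)$ with $X\cdot\nabla\phi_0>0$ on $\operatorname{supp}\kappa$. For small $\tau\in W^{2,4}(\Omega)$, the map $\Phi=\mathrm{id}+\tau X$ is a diffeomorphism of $\bar\Omega$.

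Compose (4.1) with $\Phi$, and write it in terms of $\hat w=w\circ\Phi$ and $\hat\phi=\phi\circ\Phi$. Replace $\hat\phi^+$ by $\chi_0\hat\phi$, where $\chi_0=1_{\{\phi_0>0\}}$, and append the equation

$$(1-\kappa)\,\tau+\kappa\,(\hat\phi-\phi_0)=0.\tag{6.1}$$

The transformed Laplacian is linear in the second derivatives of $(\hat w,\tau)$, with coefficients which are smooth functions of the lower derivatives. Since $W^{2,4}(\Omega)\subset C^1(\bar\Omega)$, the new system is a $C^\infty$ map of $(\hat w,\tau,\zeta,t)$ into $Z\times W^{2,4}(\Omega)$. All its derivatives are continuous in $a$.

For a variation $(\delta\hat w,\delta\tau)$, put $(z,q)=\delta\hat w-\delta\tau\,X\cdot\nabla w_0$. This belongs to $W$ because $w_0\in W^{3,4}$. The derivative of the system at $(w_0,0)$ is

$$\Big(\tilde L(z,q),\ \ \big(1-\kappa+\kappa\,X\cdot\nabla\phi_0\big)\,\delta\tau-\kappa\,(\gamma bz+q)\Big).$$

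Indeed, since $\nabla\phi_0^+=\chi_0\nabla\phi_0$, the remaining terms in the first component equal $\delta\tau\,X\cdot\nabla$ applied to the equation satisfied by $w_0$, so they vanish. The factor of $\delta\tau$ is positive and belongs to $W^{2,4}(\Omega)$. The derivative is therefore an isomorphism, and the implicit function theorem gives a smooth family $(\hat w,\tau)$.

By (6.1), $\hat\phi=\phi_0$ near $\Sigma$. Elsewhere $\hat\phi$ has the sign of $\phi_0$ by continuity. Thus $\chi_0\hat\phi=\hat\phi^+$, and local uniqueness shows that $\hat w\circ\Phi^{-1}=w[\zeta,t]$. Finally, $(y,\psi)=\int_\Omega\hat y\,(\psi\circ\Phi)\det D\Phi\,dx$ is smooth in $(\zeta,t)$, and so is $(u,\psi)$. □

**Lemma 6.2.** *Let $(w_0,\theta_0)$ be a strictly complementary stationary point with chart coordinate $\zeta_0$.*

*(a) Given distinct $x_1,\dots,x_l\in\Omega$, there are finitely many directions in $\mathcal A_0$ such that*
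$$\Psi_l(\zeta,t,x_1,\dots,x_l)=\Big(G(\zeta,t),\ \big(\phi[\zeta,t](x_i),\nabla\phi[\zeta,t](x_i)\big)_{i=1}^l\Big)$$
*has a surjective derivative with respect to $(\zeta,t)$ at $(\zeta_0,0)$.*

*(b) If $\dim\ker L=1$, there is a direction in $\mathcal A_0$ along which $G(\zeta_0,t)$ and $\phi[\zeta_0,t]$ are constant, while $\det G_\xi(\zeta_0,t)$ has a simple zero at $t=0$.*

*Proof.* (a) For $e\in E$, the variation $\delta\xi=e$, $\delta y_d=-e$ leaves $w$ unchanged and gives $\delta G=e$. For $\psi\in C_c^\infty(\Omega)$, the variation $\delta y_d=-\Delta\psi$ gives $\delta w=(0,\psi)+O(\|\psi\|_4)$ in $W$. Hence $\delta G=O(\|\psi\|_4)$, and $\delta\phi=-\psi+O(\|\psi\|_4)$ in $C^1(\bar\Omega)$. The values and gradients of $\psi$ at the $x_i$ can be prescribed while $\|\psi\|_4$ is arbitrarily small. So the range of the derivative is dense in a finite-dimensional space.

(b) Let $(z,q)$ span $\ker L$. By (2.4),

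$$\int_\Omega(1+d_{yy}p_0+\gamma\chi_0b^2)\,z^2+\gamma^{-1}(1-\chi_0)\,q^2\,dx=0.$$

Since $z=0$ would imply $q=0$, the function $d_{yy}z^2$ is not identically zero. Choose $\psi\in C_c^\infty(\Omega\setminus\{\phi_0=0\})$ with $\int_\Omega d_{yy}\psi z^2\,dx\ne0$. By interior regularity, $y_0$ is smooth away from $\{\phi_0=0\}$. Hence

$$\delta y_d=-\Delta\psi+d_y(y_0,\theta_0)\,\psi,\qquad\delta u_d=-\gamma(\theta_0)^{-1}\psi$$

is a direction in $\mathcal A_0$. Along it, $(y_0,p_0+t\psi)$ is stationary at $\theta_0$, with the same $\phi$ and the same $\zeta_0$.

The operator $H_{\chi_0}$ changes by $t\,d_{yy}\psi$. The symmetric matrix $G_\xi$ has a one-dimensional kernel, spanned by $\eta=\Lambda Pz$, and $\tilde L^{-1}(\eta,0)=(z,q)$. Differentiating $\tilde L^{-1}$ gives

$$\frac{d}{dt}(G_\xi\eta,\eta)\Big|_{t=0}=\Lambda\int_\Omega d_{yy}\psi z^2\,dx\ne0.\qquad\square$$

We distinguish four types of stationary points.

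- **Type 1.** The point is nondegenerate and has no critical zero.
- **Type 2 (fold).** The point is regular and has no critical zero, and $\theta$ has a nondegenerate critical point there on the smooth curve $\{G=0\}$.
- **Type 3 (island).** The point is nondegenerate and has exactly one critical zero $x_0$. The Hessian $\nabla^2\phi(x_0)$ is definite, and the derivative along the branch satisfies $\phi'[\theta](x_0)\ne0$.
- **Type 4 (neck).** As Type 3, but $\nabla^2\phi(x_0)$ is nonsingular and indefinite.

At Type 1, all moments of $y$ and $u$ are $C^\infty$ in $\theta$ by Lemma 6.1. At Type 3, a component of the active or inactive set appears or vanishes. At Type 4, the free boundary passes through a saddle.

**Theorem 6.3.** *Let $k=1$, and assume* (A1)–(A4). *For generic $a\in\mathcal A_0$, the set $\mathcal S(a)$ is a one-dimensional $C^1$ manifold, and each of its points is of Type 1, 2, 3 or 4. Each $\mathcal S_R(a)$ contains only finitely many points of Types 2, 3 and 4. For every $\theta$, every local solution of $(\mathbf P(\theta))$ satisfies* (SSC).

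*Proof.* Fix $R$. We show that the classification holds on $\mathcal S_R(a)$ for an open dense set of $a$. Each of Steps 1–3 achieves an open property by arbitrarily small perturbations. By Proposition 4.1 we may start from strict complementarity. An *event* is a point of $\mathcal S_R(a)$ together with one of its critical zeros. The events form a compact set.

*Step 1: Events become transversal.* The map $(\zeta,t)\mapsto\phi$ is Lipschitz into $C^1(\bar\Omega)$ and continuous into $C^2(\bar\Omega)$. Hence $\Psi_l$ is locally Lipschitz. By Proposition 3.2, it is strictly differentiable wherever strict complementarity holds, and its derivative is continuous on that set.

By Lemma 6.2(a) and compactness, one finite family of $m$ directions makes $D\Psi_1$ surjective at all events. Near each event, $\{\Psi_1=0\}$ is then a Lipschitz graph of dimension $m$. It is differentiable, with tangent space $\ker D\Psi_1$, at its strictly complementary points.

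Apply the area formula to the projection of these graphs onto $t\in\mathbb R^m$. Almost every small $t$ has finitely many preimages, and at none of them does the projection have a singular derivative. For such $t$ there are finitely many events, so all points of $\mathcal S_R$ are strictly complementary. It follows that $D_{(\zeta,x)}\Psi_1$ is invertible at every event. Since $\nabla\phi(x_0)=0$, this matrix is block triangular. Its invertibility means that

$$\nabla^2\phi(x_0)\ \text{ is nonsingular, and }\ (\delta w,\delta\theta)\mapsto\big(DF(\delta w,\delta\theta),\,\delta\phi(x_0)\big)\ \text{ is invertible.}\tag{6.2}$$

The validity of (6.2) at all events is an open property of $a$, by Lemma 2.4 and the convergence in $C^2$.

*Step 2: Events become of Type 3 or 4.* By (6.2), distinct critical zeros of one stationary point stay a fixed distance apart under small perturbations. By Lemma 6.2(a) with $l=2$, the zeros of $\Psi_2$ near a double event form a Lipschitz graph of dimension $m-1$. Its projection onto $t$ is null. So we can arrange that each point has at most one critical zero.

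By (6.2), the events are finite in number, each has a unique continuation under small perturbations, and $\dim\ker L\le1$ at each of them. If an event is degenerate, Lemma 6.2(b) keeps it in place and makes it nondegenerate. We treat the events one after another. Then (6.2) shows that all are of Type 3 or 4, which is again an open property.

*Step 3: The other points.* Points near an event are nondegenerate. The remaining ones lie in a compact set without critical zeros, near which $G$ is smooth. Replacing $y_d$ by $y_d+\beta$, $\beta\in E$, turns the equation $G=0$ into $G=\beta$. By Sard's theorem we can therefore make all points regular. Then $\dim\ker L\le1$ everywhere.

By Lemma 6.2(b) and compactness, finitely many directions make $(\zeta,t)\mapsto(G,\det G_\xi)$ a submersion near all degenerate points. By Sard's theorem, zero is a regular value of $\zeta\mapsto(G,\det G_\xi)$ there for almost every small $t$. Along the curve $\{G=0\}$, the derivative of $\theta$ is a nonvanishing multiple of $\det G_\xi$, by Cramer's rule. Hence all degenerate points are of Type 2. They are isolated, and thus finite in number. The property is open by Lemma 6.1.

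We now intersect over $R\in\mathbb N$. Points of all four types are strictly complementary and regular, so $\mathcal S(a)$ is a $C^1$ manifold as in Theorem 4.3.

*Step 4: A fold is not a local solution.* Suppose that a point of Type 2 is a local solution at $\theta_0$. We use the control $v\ge0$ of Proposition 2.1. By (2.2), convergence of stationary controls in $L^2(\Omega)$ implies convergence of $w$, first uniformly and then in $W$. The fold is an isolated stationary point of $(\mathbf P(\theta_0))$. So its control $v_0$ is the only minimizer in a small closed $L^2$ ball.

Let $v_\theta$ minimize the objective for the parameter $\theta$ over the feasible part of this ball. Weak lower semicontinuity and comparison with $v_0$ show that $v_\theta\rightharpoonup v_0$ as $\theta\to\theta_0$, and that the objective values converge. Since $\gamma>0$, the convergence is strong. Hence $v_\theta$ is a local solution for all $\theta$ near $\theta_0$. But near a fold there are stationary points on only one side of $\theta_0$.

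So all local solutions are nondegenerate, and Lemma 3.3 applies. □

It remains to describe the curve at Types 3 and 4.

**Theorem 6.4.** *Under the assumptions of this section, let $(w_0,\theta_0)$ be of Type 3 or 4. Then there are $w_1\in W$ and $w_2,w_*\in L^1(\Omega)^2$, with $w_*\ne0$, such that*

$$w[\theta_0+t]=w_0+t\,w_1+t^2w_2+\sigma(t)\,w_*+o\big(|t|^{1+N/2}\big)\quad\text{in }L^1(\Omega)^2,$$

*where, for a suitable choice of the sign,*

$$\sigma(t)=\begin{cases}\big((\pm t)^+\big)^2&\text{for }N=2\text{ and Type 3},\\ t^2\log|t|&\text{for }N=2\text{ and Type 4},\\ \big((\pm t)^+\big)^{5/2}&\text{for }N=3.\end{cases}$$

*In particular, the branch is not $C^2$ if $N=2$, and it is not $C^3$ if $N=3$.*

*Proof.* Let $x_0=0$ and $\phi_1=\phi'[\theta_0]$. With $\alpha=3/4$, elliptic regularity gives $\phi_0\in C^{2,\alpha}$ and $\phi_1\in C^{1,\alpha}$. After reversing $t$ if necessary, we have $\phi_1(0)>0$.

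*Step 1: Morse coordinates.* After a rotation, $\phi_0=\sum_j(\lambda_j+r(x))\,x_j^2$ near $0$. Here $\lambda_j\ne0$, and $r=(\phi_0-\sum_j\lambda_jx_j^2)/|x|^2$ satisfies $|\nabla^ir|\le C|x|^{\alpha-i}$ for $i\le2$. Hence

$$\eta_j=x_j\,|\lambda_j+r|^{1/2}\,\phi_1^{-1/2}$$

are $C^{1,\alpha}$ coordinates. In them, $\phi_0+t\phi_1=\phi_1\,(\mathsf q(\eta)+t)$ with $\mathsf q(\eta)=\sum_j\pm\eta_j^2$. In particular, $|\{|\phi_0|\le\varepsilon\}|\le C\varepsilon\log(1/\varepsilon)$ for small $\varepsilon$.

*Step 2: Reduction to an integral.* Let $\hat w(t)$ be the $C^\infty$ branch of solutions of $F^{\chi_0}(\cdot,\theta_0+t)=0$ through $w_0$. Put $\rho=w[\theta_0+t]-\hat w(t)$ and $\nu=\phi^+-\chi_0\phi$, where $\phi=\phi[\theta_0+t]$. By (2.3), with $\mathbf e$ evaluated at $\theta_0$,

$$L\rho=\nu\,\mathbf e+O(|t|)\,(|\rho|+\nu)\quad\text{pointwise.}$$

The function $\nu$ is $O(|t|)$ and vanishes outside $\{|\phi_0|\le C|t|\}$. Write $\ell=\log(1/|t|)$. Since $L^{-1}$ maps $L^{8/5}$ to $L^\infty$ and $L^1$ to $L^2$, we obtain

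$$\|\rho\|_\infty\le C|t|^{13/8}\ell,\qquad\|\rho\|_2\le Ct^2\ell,\qquad\|\rho-L^{-1}(\nu\mathbf e)\|_2\le C|t|^3\ell .$$

The first estimate gives $\phi=\phi_0+t\phi_1+O(|t|^{13/8}\ell)$ uniformly. So

$$\nu_t=(\phi_0+t\phi_1)^+-\chi_0\,(\phi_0+t\phi_1)$$

satisfies $\|\nu-\nu_t\|_1\le C|t|^{21/8}\ell^2$. Consequently

$$w[\theta_0+t]=\hat w(t)+L^{-1}(\nu_t\mathbf e)+o(|t|^{5/2})\quad\text{in }L^2(\Omega)^2.\tag{6.3}$$

*Step 3: Expansion of the integral.* We claim that there are $c_*\ne0$ and a bounded linear functional $J$ on $C^1(\bar\Omega)$ such that

$$\int_\Omega g\,\nu_t\,dx=t^2J(g)+c_*\,\sigma(t)\,g(0)+o\big(|t|^{1+N/2}\big)\,\|g\|_{C^1}.\tag{6.4}$$

Split $g$ by a fixed cutoff function around $0$. Away from $0$ we can use $\phi_0$ as a local coordinate. This part contributes

$$\frac{t^2}{2}\int_{\{\phi_0=0\}}\frac{g\,\phi_1^2}{|\nabla\phi_0|}\,dS+O(|t|^3)\,\|g\|_{C^1}.$$

The part near $0$ contributes

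$$I(t)=\int\tilde g\,\big((\mathsf q+t)^+-1_{\{\mathsf q>0\}}(\mathsf q+t)\big)\,d\eta,$$

where $\tilde g\in C^\alpha$ has compact support and $\tilde g(0)$ is a fixed positive multiple of $g(0)$. We have $I(0)=I'(0)=0$ and, for $t\neq0$,

$$I''(t)=\varrho(-t),\qquad \varrho(s)=\int_{\{\mathsf q=s\}}\frac{\tilde g}{|\nabla\mathsf q|}\,dS.$$

Suppose first that $\tilde g$ is smooth and equals $1$ near $0$. Up to a function which is smooth near $s=0$, we may replace $\tilde g$ by the characteristic function of the unit ball. Direct integration then gives, again up to smooth terms:

| $\mathsf q$ | $\varrho(s)$ |
|---|---|
| $\eta_1^2+\eta_2^2$ | $\pi\,1_{\{s>0\}}$ |
| $\eta_1^2-\eta_2^2$ | $-\log\lvert s\rvert$ |
| $\eta_1^2+\eta_2^2+\eta_3^2$ | $2\pi\,(s^+)^{1/2}$ |
| $\eta_1^2+\eta_2^2-\eta_3^2$ | $-2\pi\,((-s)^+)^{1/2}$ |

The forms $-\mathsf q$ are covered by changing the sign of $s$.

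Suppose next that $\tilde g(0)=0$. Split $\tilde g$ by a smooth partition of unity into pieces supported where $|\eta|$ is comparable to $h=2^{-j}$. By scaling, each piece contributes at most

$$C\,h^{N-2+\alpha}\min\{1,(|s|/h^2)^\alpha\}\,\|\tilde g\|_{C^\alpha}$$

to $|\varrho(s)-\varrho(0)|$, and at most $Ch^{N-2+\alpha}\|\tilde g\|_{C^\alpha}$ to $|\varrho(0)|$. Summation gives $\varrho(s)=\varrho(0)+O(|s|^{3/8})$ for $N=2$, and $\varrho(s)=\varrho(0)+O(|s|^{3/4})$ for $N=3$. Combining the two cases and integrating twice proves (6.4).

*Step 4: Conclusion.* For $f\in Z$ we have $(L^{-1}(\nu_t\mathbf e),f)=\int_\Omega g\,\nu_t\,dx$, where $g=\mathbf e\cdot L^{-1}f$ satisfies $\|g\|_{C^1}\le C\|f\|_Z$. So (6.3) and (6.4) give the expansion in $L^{4/3}(\Omega)^2$, with

$$(w_*,f)=c_*\,(\mathbf e\cdot L^{-1}f)(0).$$

Since $L^{-1}$ maps $Z$ onto $W$ and $\mathbf e(0)\ne0$, we have $w_*\ne0$. □

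**Remark 6.5.** Types 3 and 4 cannot be perturbed away. Take $d=b=\bar y_d=\bar u_d=0$. Let $c=-1$ on $\Gamma$ and $c=\theta+\mathsf q(x-x_0)$ near $x_0\in\Omega$, where $\mathsf q$ is a nonsingular quadratic form. The problem is strictly convex. Comparison with the feasible control $c^+$ bounds $u$ in $L^2(\Omega)$, and hence $p$ in $C^2(\bar\Omega)$, uniformly for $|\theta|\le1$, $\gamma\ge1$ and small $a\in\mathcal A_0$.

For large $\gamma$, the function $\phi/\gamma=c-a_*-p/\gamma$ therefore has a critical point near $x_0$ with the signature of $\mathsf q$. Its critical value changes sign as $\theta$ runs through $[-1,1]$. Thus, for $N=2$, the class $C^1$ in Theorem 6.3 cannot be replaced by $C^2$.

## 7 Concluding Remarks

For generic families with finitely many parameters, the Bouligand derivative of [7] is linear, and the stationary set remains a $C^1$ manifold even where the second-order condition fails. The proof uses the pointwise structure twice. A set $\{\phi=0\}$ of positive measure imposes arbitrarily many independent conditions (Proposition 4.1). The linearization error of $\phi^+$ is nonnegative, so it is controlled by its integral (Theorem 3.4). Neither argument needs regularity of the free boundary or smoothness of the coefficients in $x$.

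Two restrictions remain. For $k\ge2$, our proof of Theorem 4.3 uses the nonlocal term $K$ and the affine dependence of the perturbation on $\theta$. We do not know whether perturbations in $\mathcal A_0$ suffice, as they do for strict complementarity and in Theorem 6.3. We have also treated only one constraint, with $b\ge0$. Several constraints whose active sets touch make the adjoint equation discontinuous in the state, and they are not covered.

## A A Covering Lemma

The method of the following proof is that of Ewald, Larman and Rogers [3]. Results of type (b) for differences of convex functions are due to Pavlica and Zajíček [14] and to Fu, Pokorný and Rataj [4]. We include a proof because we need the uniformity in $f$.

**Lemma A.1.** *Let $U\subset\mathbb R^D$ be a ball and $V:U\to\mathbb R$ Lipschitz. For each $\pi$ in an index set $\Pi$, let a point $\zeta_\pi\in U$ and an affine function $V_\pi$ be given. Suppose that the gradients $\nabla V_\pi$ are uniformly bounded and that*

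$$V_\pi(\zeta_\pi)=V(\zeta_\pi),\qquad V(\zeta)-V_\pi(\zeta)\ge|\zeta-\zeta_\pi|^2\quad\text{on }U.$$

*Then there is $C$ such that the following holds for all $\varepsilon\in(0,1)$.*

*(a) There are at most $C\varepsilon^{-D}$ indices $\pi_i$ such that $\min_i(V-V_{\pi_i})(\zeta_\pi)\le2\varepsilon^2$ for all $\pi\in\Pi$.*

*(b) If a function $f$ and affine functions $f_\pi$ satisfy $|f-f_\pi|\le V-V_\pi$ on $U$, then $\{(\zeta_\pi,\nabla f_\pi):\pi\in\Pi\}$ is covered by $C\varepsilon^{-D}$ balls of radius $\varepsilon$.*

*Proof.* Identify an affine function $\ell$ with $(\nabla\ell,\ell(0))\in\mathbb R^{D+1}$. Put $\ell_\pi=V_\pi-\varepsilon^2$ and $\omega_\pi=V-\ell_\pi$, so that $\min_U\omega_\pi=\omega_\pi(\zeta_\pi)=\varepsilon^2$. Define

$$\mathcal M_\pi=\{\ell\text{ affine}:|\ell|\le\omega_\pi\text{ on }U\},\qquad N_\pi=\{\nabla\ell:\ell\in\mathcal M_\pi\}.$$

These sets are convex, symmetric and uniformly bounded. Since $\varepsilon|\zeta-\zeta_\pi|\le\omega_\pi(\zeta)$, the set $N_\pi$ contains the ball of radius $\varepsilon$ around $0$. The set $\mathcal M_\pi$ contains every sum of an element of $\frac12\mathcal M_\pi$ and a constant of modulus at most $\varepsilon^2/2$. Hence $|\mathcal M_\pi|\ge2^{-D}\varepsilon^2|N_\pi|$.

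For $\ell\in\ell_\pi+\frac12\mathcal M_\pi$ we have $\frac12\omega_\pi\le V-\ell\le\frac32\omega_\pi$, and therefore

$$\tfrac12\varepsilon^2\le\inf_U(V-\ell)\le\tfrac32\varepsilon^2.$$

For given $\nabla\ell$, this confines $\ell(0)$ to an interval of length $\varepsilon^2$. So all the sets $\ell_\pi+\frac12\mathcal M_\pi$ lie in one set of volume $O(\varepsilon^2)$. Choose a maximal disjoint family of them, with indices $\pi_i$. Then

$$\sum_i|N_{\pi_i}|\le C,\tag{A.1}$$

and in particular the family has $O(\varepsilon^{-D})$ members.

Let $\pi\in\Pi$. By maximality there is $i$ with

$$|\omega_\pi-\omega_{\pi_i}|=|\ell_\pi-\ell_{\pi_i}|\le\tfrac12(\omega_\pi+\omega_{\pi_i}),$$

that is, $\frac13\omega_{\pi_i}\le\omega_\pi\le3\omega_{\pi_i}$. At $\zeta_\pi$ this gives $\omega_{\pi_i}(\zeta_\pi)\le3\varepsilon^2$, which proves (a). It also gives $|\zeta_\pi-\zeta_{\pi_i}|\le\sqrt2\,\varepsilon$.

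In the situation of (b), we have $|f_\pi-f_{\pi_i}|\le\omega_\pi+\omega_{\pi_i}\le4\omega_{\pi_i}$. Thus $\nabla f_\pi\in\nabla f_{\pi_i}+4N_{\pi_i}$. Since $N_{\pi_i}$ is convex and contains the ball of radius $\varepsilon$, the set $4N_{\pi_i}$ is covered by $C|N_{\pi_i}|\,\varepsilon^{-D}$ balls of radius $\varepsilon$. Summation by means of (A.1) proves (b). □
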